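# Distributed Resource Allocation over Digraphs via an Accelerated Center-of-Gravity Method

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We consider $n$ agents that share $p$ resources over a strongly connected digraph with a known bound on its size. The local costs are closed and convex, and a solution and a Lagrange multiplier exist. For this problem, Jiang, Doostmohammadian and Charalambous obtained the rate $\mathcal O(1/k)$ with ADMM. We give an algorithm that reduces the cost error and the constraint violation to $\mathcal O(\gamma_k k^{-1/2-1/q})$ in $\mathcal O(k)$ iterations. Here $q\in[1,2]$ is arbitrary, the multiplier is measured in the $q$-norm and the violation in the dual norm, and $\gamma_k$ is an entropy number of the coupling matrices that never exceeds their largest norm. The constant depends only on the size of the solution and the multiplier. The rate is thus always at least as fast as $\mathcal O(1/k)$, it is $\mathcal O(k^{-3/2})$ for $q=1$, and it is $\mathcal O(k^{-1/2-1/q-a})$ if the singular values of the coupling decay like $j^{-a}$. For large $p$, these exponents are optimal among deterministic proximal methods. An iteration takes one local proximal step and averages at most $2p+1$ real numbers. Arithmetic is exact, and the local work, which includes a centroid computation, is not counted.**

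*Index Terms*— **Distributed optimization, resource allocation, finite-time consensus, digraphs, cutting planes, oracle complexity**

## I. Introduction

In distributed resource allocation (DRA), agents with private costs divide common resources by exchanging messages with their neighbors. Economic dispatch and the charging of vehicle fleets are typical cases. The model is a sum of local convex costs subject to $p$ linear coupling constraints. When there is one constraint per commodity and time slot, $p$ can far exceed the number of iterations one can afford. Bounds that do not grow with $p$ are then of particular interest.

Primal methods such as [2] exchange gradients and need differentiable costs. Dual methods exchange prices and allow non-differentiable costs. Among the latter, the alternating direction method of multipliers (ADMM) was developed for undirected graphs in [3], [4]. The closest work to ours is [1], which extends it to digraphs through finite-time exact ratio consensus (FTERC). Theorem 1 there gives the rate $\mathcal O(1/k)$, proved for ergodic averages. Recent results include an $\mathcal O(1/k)$ dual rate for strongly convex costs on time-varying digraphs [5], $\mathcal O(1/\varepsilon)$ communication bounds for nonsmooth costs [6], an $o(1/k)$ residual estimate on undirected graphs [7], and linear convergence under an additional regularity assumption [8].

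For general convex costs, the best bounds we know are of two kinds, even with a coordinator. Smoothing [9], [10] gives an error proportional to the norm of the coupling matrix divided by $k$. This is optimal if only Euclidean norms of the data are taken into account [11], [12]. The center-of-gravity method of Levin and Newman [13] converges geometrically, but its guarantee is void for $k\ll p$. The hybrid in [14] attains the better of the accelerated and cutting-plane bounds, while the nested scheme in [15] pays their product.

In this work we combine the two mechanisms so that their gains multiply. With $\gamma_k$ defined in (4), we prove the following.

1. The error is $\mathcal O(\gamma_k k^{-1/2-1/q})$ after $\mathcal O(k)$ iterations, given bounds on the solution and the multiplier (Theorem 1). No node needs the other nodes' matrices or their spectrum.
2. The same rate holds without those bounds, hence under the assumptions of [1] alone (Corollary 1).
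3. If the nodes know a matrix upper bound on the coupling, the rate $\mathcal O(k^{-3/2})$ holds in any norm, with a Gaussian width as constant (Theorem 2).
4. The exponents in Theorem 1 are optimal for flat and polynomially decaying spectra, among deterministic proximal methods in large dimension (Theorem 3).

Several ingredients are borrowed. The regularization is that of [9], [10], and the ascent step comes from accelerated level methods [18]. Comparing a weight function with a randomly perturbed target is the PAC-Bayesian margin argument [19], and centers of log-concave posteriors appear in [20]. Whether a mismatch of norms can speed up optimization was asked in [16]. It was answered for Lipschitz objectives in [17], which leaves smooth objectives for future work. Our bound for $q<2$ exploits this effect for a smooth dual function. Geometric convergence for fixed $p$ is classical. The dimension-free bounds above are, to our knowledge, new.

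## II. Notation and Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_q$ for the $q$-norm, and $q'$ for the conjugate exponent of $q$. For $S\succeq0$, let $\|x\|_S=(x^{\mathrm T}Sx)^{1/2}$. For $y=(y_1,\dots,y_n)$, let $\|y\|_{\rm av}^2=\frac1n\sum_i\|y_i\|^2$. We put $(t)_+=\max\{t,0\}$ and denote a standard Gaussian vector by $\zeta$. The relative entropy of the law of $X$ with respect to a density $f$ is $\mathrm{KL}(X\|f)$.

### B. Finite-Time Exact Ratio Consensus

The network model is that of [1].

*Assumption 1:* All nodes know a number $n'\ge n$.

*Assumption 2:* The digraph is strongly connected.

In ratio consensus, the nodes repeatedly apply a primitive column stochastic matrix, supported on the digraph, to their inputs and to the all-ones vector. At every node, the ratio of the two limits is the average of the inputs.

*Lemma 1 (FTERC, cf. [21]):* Under Assumptions 1 and 2, every node can compute the exact average of any real inputs within $2n'$ rounds.

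*Proof:* By the Cayley–Hamilton theorem, each scalar sequence seen by a node satisfies a monic linear recurrence of order at most $n'$. The difference of two such sequences satisfies one of order at most $2n'$. Hence any recurrence of order at most $n'$ fitted to the first $2n'$ terms reproduces the whole sequence, and so determines its limit. ■

### C. Log-Concave Densities

*Definition 1:* A *center* of an integrable function $\omega\ge0$ with positive integral is a point such that every closed half-space containing it carries at least $1/4$ of the integral.

We use the following known facts.

- Convolutions of log-concave densities are log-concave. Every closed half-space containing the centroid of a log-concave density has mass at least $1/e$ [22]. The centroid is therefore a center.
- By Jensen's inequality, for a density $f$, a function $F$ with values in $[0,\infty]$ and a random vector $X$,
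$$-\ln\int f\exp(-F)\le \mathrm{KL}(X\|f)+\mathbb E F(X).\tag{1}$$
- For a compact convex set $K\subset\mathbb R^p$, the inequality for the Wills functional [23] reads
$$(2\pi)^{-p/2}\!\int\! \exp\Big(\!-\tfrac12\operatorname{dist}(\xi,K)^2\Big)d\xi=\mathbb E\exp\max_{\xi\in K}\Big(\zeta^{\mathrm T}\xi-\tfrac12\|\xi\|^2\Big)\le\exp\Big(\mathbb E\max_{\xi\in K}\zeta^{\mathrm T}\xi\Big).\tag{2}$$

## III. Main Results

We study the DRA problem
$$\min_{y_i\in\mathbb R^{p_i}}\ \sum_{i=1}^n\phi_i(y_i)\quad\text{s.t.}\quad\sum_{i=1}^n(A_iy_i-b_i)=0,\tag{3}$$
where node $i$ holds $\phi_i$, $A_i\in\mathbb R^{p\times p_i}$ and $b_i\in\mathbb R^p$. Not all $A_i$ are zero.

*Assumption 3:* Each $\phi_i:\mathbb R^{p_i}\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex. Problem (3) has a solution $y^*$ and a multiplier $x^*$, that is, $-A_i^{\mathrm T}x^*\in\partial\phi_i(y_i^*)$ for all $i$.

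For the finite-valued costs of [1], a multiplier exists whenever a solution does. Define
$$\Phi(y)=\frac1n\sum_i\phi_i(y_i),\qquad r(y)=\frac1n\sum_i(A_iy_i-b_i),\qquad M=\frac1n\sum_iA_iA_i^{\mathrm T},$$
and $\Phi^*=\Phi(y^*)$. Let $\sigma_1\ge\dots\ge\sigma_p$ be the square roots of the eigenvalues of $M$, and let
$$\gamma_k=\max_{1\le j\le p}2^{-k/j}(\sigma_1\cdots\sigma_j)^{1/j}.\tag{4}$$
Up to an absolute factor, this is the $k$-th dyadic entropy number of $M^{1/2}$ [24]. It decreases with $k$, and
$$2^{-k}\sigma_1\le\gamma_k\le2^{-k/p}\sigma_1\le\max_i\|A_i\|.\tag{5}$$

Fix $q\in[1,2]$, an arbitrary initial point $y^0$, and inputs $R_x,R_y,\varepsilon>0$. We call the radii *valid* if
$$R_x\ge2\|x^*\|_q,\qquad R_y\ge\|y^*-y^0\|_{\rm av}.\tag{6}$$
Our error measure is
$$E(y)=\Phi(y)-\Phi^*+R_x\|r(y)\|_{q'}.$$
Since $\Phi(y)+x^{*\mathrm T}r(y)\ge\Phi^*$, the first condition in (6) gives
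$$|\Phi(y)-\Phi^*|\le E(y),\qquad \|r(y)\|_{q'}\le2E(y)/R_x.\tag{7}$$

### A. Regularized Lagrangian Dual

Let $\eta=R_y^2/\varepsilon$ and
$$\psi(y)=\Phi(y)+\frac{\|y-y^0\|_{\rm av}^2}{2\eta},\qquad D(x)=\min_y\{\psi(y)+x^{\mathrm T}r(y)\}.$$
In a *query* at a common price $x$, node $i$ computes
$$y_i(x)=\arg\min_{y_i}\Big\{\phi_i(y_i)+x^{\mathrm T}A_iy_i+\frac1{2\eta}\|y_i-y_i^0\|^2\Big\}.\tag{8}$$
One FTERC call on $p+1$ numbers then gives all nodes $g=r(y(x))$ and $\psi(y(x))$. They thus know the affine function $\ell(x')=\psi(y(x))+g^{\mathrm T}x'$.

*Lemma 2:* For a query at $x$ and every $x'$,
$$\ell(x')-\tfrac\eta2\|x'-x\|_M^2\le D(x')\le\ell(x').\tag{9}$$
The vector $g_0=r(y(0))$ satisfies, for every $x$,
$$x^{\mathrm T}g_0\le\|x\|_M\big(\|y^*-y^0\|_{\rm av}+\eta\|x^*\|_M\big).\tag{10}$$

*Proof:* The Cauchy–Schwarz inequality gives
$$|d^{\mathrm T}(r(y)-r(y'))|\le\|d\|_M\|y-y'\|_{\rm av}.\tag{11}$$
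The upper bound in (9) follows from the definition of $D$. For any $y$, put $t=\|y-y(x)\|_{\rm av}$. Strong convexity and (11) give
$$\psi(y)+x'^{\mathrm T}r(y)\ge\ell(x')+\frac{t^2}{2\eta}-t\|x'-x\|_M.$$
Minimizing over $t$ proves the lower bound.

The proximal map of $\eta\phi_i$ is nonexpansive. It sends $y_i^0$ to $y_i(0)$ and $y_i^*-\eta A_i^{\mathrm T}x^*$ to $y_i^*$. Hence $\|y(0)-y^*\|_{\rm av}\le\|y^*-y^0\|_{\rm av}+\eta\|x^*\|_M$, and (11) yields (10). ■

Let $(y^t,g_t,\ell_t)$ be the responses so far, indexed by $t$, and let $\mathcal X=\{x:\|x\|_q\le R_x\}$. By the minimax theorem,
$$U:=\max_{x\in\mathcal X}\min_t\ell_t(x)=\min_{\alpha}\Big\{\sum_t\alpha_t\psi(y^t)+R_x\Big\|\sum_t\alpha_tg_t\Big\|_{q'}\Big\},\tag{12}$$
where $\alpha$ ranges over probability vectors. All nodes select the same minimizer $\alpha$, and node $i$ forms $\bar y_i=\sum_t\alpha_ty_i^t$.

The algorithm maintains a number $\beta\le\sup D$ and stops when
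$$U\le\beta+2\varepsilon.\tag{13}$$
Convexity and the bound $\sup D\le\psi(y^*)$ then give
$$E(\bar y)\le\Big(2+\frac{\|y^*-y^0\|_{\rm av}^2}{2R_y^2}\Big)\varepsilon.\tag{14}$$
It remains to reach (13) quickly.

### B. Accelerated Center-of-Gravity Solution

The first query is made at $0$. It gives $\beta_0=D(0)$ and the first value $U_0=\beta_0+R_x\|g_0\|_{q'}$ of $U$. A *run with budget $k$* uses
$$\Lambda=k\varepsilon,\qquad\mu=R_xk^{-1/q},\qquad\theta=\frac{1600\mu^2\eta}{\Lambda}=\Big(\frac{40R_xR_y}{\varepsilon k^{1/2+1/q}}\Big)^2.$$
Let $L\in\mathbb R^p$ have density proportional to $\exp(-\|x\|_1/\mu)$, so that its covariance is $2\mu^2I$. Let $f$ be the density of $L+\mu\zeta$, with $L$ and $\zeta$ independent.

All nodes keep the same state, which consists of:

- a price $z$ and a value $\beta$, initially $0$ and $\beta_0$;
- a matrix $N$, initially $0$, which defines $S=\mu^2(I+N)^{-1}$;
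- a convex function $h(x,l)$ of a price $x$ and a level $l$, initially $0$.

The state defines the weight
$$\omega(x,l)=\frac{f(x)}{U_0-\beta_0}\exp\Big(-h(x,l)-\frac{\Lambda}{l-\beta}\Big)\quad\text{for }\beta<l\le U_0,\tag{15}$$
with $\omega=0$ elsewhere. This weight is log-concave. As long as (13) fails, its integral $Z$ lies in $(0,1]$.

An iteration starts by taking a center $(c,\bar l)$ of $\omega$, for instance the centroid. Necessarily $\bar l>\beta$. The nodes set
$$\tau=\min\{1,(\bar l-\beta)/\Lambda\},\qquad \hat x=(1-\tau)z+\tau c,$$
and query $\hat x$ to obtain $\ell$ and $g$. With $v=\bar l-\ell(c)$, they take one of three steps.

1) *Cut step.* If $v>20\|g\|_S$, they update
$$h(x,l)\leftarrow h(x,l)+(l-\ell(x))_+/v.\tag{16}$$

Otherwise they put $d=20Sg/\|g\|_S$, with $d=0$ if $g=0$. They obtain $Md$ by applying FTERC to the vectors $A_iA_i^{\mathrm T}d$.

2) *Ascent step.* If $\eta\|d\|_M^2\le\Lambda$, they update
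$$z\leftarrow\hat x+\tau d,\qquad\beta\leftarrow(1-\tau)\beta+\tau\bar l-\tau^2\Lambda/2.\tag{17}$$

3) *Metric step.* If $\eta\|d\|_M^2>\Lambda$, they apply the classical symmetric rank-one update
$$N\leftarrow N+\frac{(\theta M-N)dd^{\mathrm T}(\theta M-N)}{d^{\mathrm T}(\theta M-N)d}.\tag{18}$$

The update (18) uses $M$ only through $Md$. The term $\Lambda/(l-\beta)$ in (15) allows the single quantity $Z$ to count both cut and ascent steps, as we show next.

### C. Length of a Run

*Lemma 3:* Throughout a run, $\beta$ is nondecreasing and $\beta\le D(z)$. Every cut or ascent step multiplies $Z$ by at most $\exp(-1/10)$. Metric steps leave $Z$ unchanged.

*Proof:* Consider an ascent step with new values $z^+,\beta^+$. We have $\ell(c+d)=\ell(c)+20\|g\|_S\ge\bar l$. By induction, $\ell(z)\ge D(z)\ge\beta$. Since $z^+=(1-\tau)z+\tau(c+d)$, inequality (9) gives
$$D(z^+)\ge(1-\tau)\beta+\tau\bar l-\tfrac12\tau^2\eta\|d\|_M^2\ge\beta^+.$$

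Put $s=(\bar l-\beta)/\Lambda$ and $s^+=(\bar l-\beta^+)/\Lambda$. Then $s^+=s-s^2/2$ if $s\le1$, and $s^+=1/2$ otherwise. In both cases $1/s^+-1/s\ge1/2$, and in particular $\beta^+>\beta$. The function
$$l\mapsto\frac{\Lambda}{l-\beta^+}-\frac{\Lambda}{l-\beta}$$
is positive and decreasing for $l>\beta^+$, and the new weight vanishes for $l\le\beta^+$. So $\omega$ is multiplied by at most $\exp(-1/2)$ on the half-space $\{l\le\bar l\}$.

A cut step multiplies $\omega$ by at most $\exp(-1)$ on the half-space $\{l-\ell(x)\ge v\}$.

Both half-spaces contain the center, and $\omega$ increases nowhere. Hence $Z$ is multiplied by at most $1-\frac14(1-\exp(-1/2))<\exp(-1/10)$. Finally, (15) does not involve $N$. ■

The next lemmas assume that
$$40R_xR_y\,\gamma_k\,k^{-1/2-1/q}\le\varepsilon,\tag{19}$$
which is equivalent to $\theta\gamma_k^2\le1$.

*Lemma 4:* The matrix $N$ is nondecreasing and $0\preceq N\preceq\theta M$. Under (19), a run contains at most $2k$ metric steps, and at all times $\operatorname{rank}N\le2k$ and $\det(I+N)\le16^k$.

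*Proof:* In a metric step, $d^{\mathrm T}(I+N)d=400\mu^2$, whereas $\theta d^{\mathrm T}Md>1600\mu^2$. The denominator in (18) is therefore positive. The Cauchy–Schwarz inequality for the semidefinite form $\theta M-N$ shows that the new matrix satisfies $N\preceq N^+\preceq\theta M$.

Moreover, $d^{\mathrm T}N^+d=\theta d^{\mathrm T}Md>4d^{\mathrm T}(I+N)d$. Thus all eigenvalues of $(I+N)^{-1/2}(I+N^+)(I+N)^{-1/2}$ are at least $1$, and one exceeds $4$.

After $m$ metric steps, $\operatorname{rank}N\le m$ and the $j$-th eigenvalue of $N$ is at most $\theta\sigma_j^2$. By (4) and (19), $\prod_{i\le j}\theta\sigma_i^2\le4^k$ for every $j$. Consequently,
$$4^m\le\det(I+N)\le2^m\prod_{j\le\min\{m,p\}}\max\{1,\theta\sigma_j^2\}\le2^m4^k.$$
This gives $m\le2k$ and the remaining claims. ■

*Lemma 5:* Assume (19) and let $S$ be the matrix at any time of a run. For every $x^\circ\in\mathcal X$ there is a random vector $X$ with
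$$\mathbb EX=x^\circ,\qquad\operatorname{Cov}X\preceq3S,\qquad\mathrm{KL}(X\|f)\le(3+2\ln2)k.\tag{20}$$

*Proof:* Write $x^\circ=x'+x''$, where $x'$ keeps the entries of modulus greater than $\mu$ and $x''$ keeps the others. Since $1\le q\le2$,
$$\frac{\|x'\|_1}{\mu}+\frac{\|x''\|^2}{\mu^2}\le\frac{\|x^\circ\|_q^q}{\mu^q}\le k.$$
Let $\Pi$ be the orthogonal projection onto the range of $N$. Define
$$X'=x'+L,\qquad X''=x''-\Pi L+S^{1/2}\zeta,\qquad X=X'+X''.$$
Then $X$ has mean $x^\circ$ and covariance $2\mu^2(I-\Pi)+S$. This is at most $3S$, because $S\succeq\mu^2(I-\Pi)$.

The relative entropy of $X'$ with respect to $L$ is at most $\|x'\|_1/\mu$. Given $X'$, the vector $X''$ is Gaussian, and its relative entropy with respect to $\mu\zeta$ is
$$\frac12\Big(\frac{\operatorname{tr}S}{\mu^2}-p+\ln\det(I+N)+\frac{\|x''-\Pi L\|^2}{\mu^2}\Big).$$
Here $\operatorname{tr}S\le p\mu^2$ and $\mathbb E\|x''-\Pi L\|^2=\|x''\|^2+2\mu^2\operatorname{rank}N$.

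Apply the chain rule to the pair $(X',X'')$. Passing from a pair to its sum cannot increase relative entropy, so
$$\mathrm{KL}(X\|f)\le k+\operatorname{rank}N+\tfrac12\ln\det(I+N).$$
Lemma 4 completes the proof. ■

*Lemma 6:* If (19) holds and $U_0-\beta_0\le\varepsilon\exp(2k)$, then a run with budget $k$ reaches (13) within $150k$ iterations. The radii need not be valid.

*Proof:* Suppose that (13) has not been reached after $150k$ iterations, and consider the final state. By Lemma 4, the number $T$ of cut and ascent steps is at least $148k$. By Lemma 3, $-\ln Z\ge T/10$.

Let $x^\circ$ attain the maximum in (12). Then $\ell_t(x^\circ)\ge U>\beta+2\varepsilon$ for all $t$. Take $X$ from Lemma 5, and an independent $l$ uniform on $[\beta+\varepsilon,\beta+2\varepsilon]$. This interval lies in $(\beta_0,U_0]$.

Consider a cut made with data $\ell_t,g_t,v_t$ and matrix $S_t$. Since $S\preceq S_t$, we have $v_t>20\|g_t\|_S$. A centered random variable $Y$ satisfies $\mathbb EY_+=\frac12\mathbb E|Y|$. Hence
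$$\mathbb E(l-\ell_t(X))_+\le\mathbb E\big(g_t^{\mathrm T}(x^\circ-X)\big)_+\le\tfrac{\sqrt3}{2}\|g_t\|_S\le\frac{v_t}{20}.$$
Summing over the cuts gives $\mathbb Eh(X,l)\le T/20$.

Also $\Lambda/(l-\beta)\le k$. The relative entropy of $l$ with respect to the uniform law on $(\beta_0,U_0]$ is $\ln((U_0-\beta_0)/\varepsilon)\le2k$. Applying (1) to (15), we obtain
$$\frac T{10}\le-\ln Z\le(3+2\ln2)k+2k+k+\frac T{20}.$$
Thus $T\le20(6+2\ln2)k<148k$, a contradiction. ■

### D. DRA-ACG-FTERC Algorithm

Algorithm 1 doubles the budget of the accelerated center-of-gravity (ACG) runs, so $\gamma_k$ need not be known. All choices follow a common deterministic rule. By Lemma 1, the nodes therefore hold identical states and stop together.

---

**Algorithm 1** DRA-ACG-FTERC

**Input:** $n'$, $q$, $R_x$, $R_y$, $\varepsilon$, and any $y_i^0$ at node $i$.

1. Query the price $0$ by (8).
2. For $k=1,2,4,\dots$, start a new run with budget $k$ and perform up to $150k$ iterations of Section III-B.
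3. Test (13) at the start of each run and after each iteration. Stop as soon as it holds.

**Output:** Node $i$ returns $\bar y_i=\sum_t\alpha_ty_i^t$, with $\alpha$ from (12).

---

*Theorem 1:* Let Assumptions 1–3 hold and let the radii be valid. For every integer $k\ge1$ satisfying (19), Algorithm 1 stops after at most $600k$ queries with $E(\bar y)\le5\varepsilon/2$. In particular, if $\varepsilon$ gives equality in (19), then
$$E(\bar y)\le100\,R_xR_y\,\frac{\gamma_k}{k^{1/2+1/q}}.\tag{21}$$
Each iteration uses one proximal step per node and at most two FTERC calls, on at most $2p+1$ numbers in total.

*Proof:* Put $u=\sigma_1R_xR_y/\varepsilon$. Since $\|x\|_M\le\sigma_1\|x\|_q$, inequalities (6) and (10) give
$$U_0-\beta_0\le\sigma_1R_x(R_y+\eta\sigma_1R_x)=\varepsilon(u+u^2).$$
By (5) and (19), $u\le2^kk^{3/2}/40\le\frac12\exp(k)$. Hence $U_0-\beta_0\le\varepsilon\exp(2k)$.

Let $K<2k$ be the least power of two with $K\ge k$. Both hypotheses of Lemma 6 hold with budget $K$, so the algorithm stops in that run or earlier. The number of queries is at most $1+150(2K-1)\le600k$. The error bound follows from Lemma 3, (6) and (14). ■

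*Remark 1:* With a tuned penalty, the standard ergodic estimate for the ADMM of [1] has order $R_xR_y\max_i\|A_i\|/k$. Smoothing [9], [10] gives $R_xR_y\sigma_1/k$. For $q=2$, the bound (21) multiplies the latter by $\gamma_k/\sigma_1\le1$, up to an absolute constant. For $q<2$ it gains a further factor $k^{1/2-1/q}$, with the norms changed as in (6) and (7).

The radii need not be known in advance.

*Corollary 1:* Let Assumptions 1–3 hold. Call Algorithm 1 with $R_y=1$ and $R_x=1,2,4,\dots$ until $\|r(\bar y)\|_{q'}\le\varepsilon$. Put
$$\kappa=2+\tfrac12\|y^*-y^0\|_{\rm av}^2,\qquad B=4\max\{\kappa,\|x^*\|_q\}.$$
If $40B^2\gamma_kk^{-1/2-1/q}\le\varepsilon$, this procedure ends within $600(1+\log_2B)k$ queries, and $|\Phi(\bar y)-\Phi^*|\le B\varepsilon/4$.

*Proof:* Every node knows $r(\bar y)=\sum_t\alpha_tg_t$ and can evaluate the test. Consider a call with $R_x\le B$. Condition (19) holds. Since $\|y^*-y^0\|_{\rm av}\le B$, inequality (10) gives $U_0-\beta_0\le\varepsilon(u+u^2)$ with $u=\sigma_1B^2/\varepsilon\le\frac12\exp(k)$. As in Theorem 1, the call ends within $600k$ queries. By (14), $E(\bar y)\le\kappa\varepsilon$.

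Once $R_x\in[B/2,B]$, inequality (7) gives $\|r(\bar y)\|_{q'}\le\varepsilon$. At termination, $-\|x^*\|_q\varepsilon\le\Phi(\bar y)-\Phi^*\le\kappa\varepsilon$. ■

When the coupling is public, the density $f$ can be adapted to any norm.

*Theorem 2:* Replace $\|\cdot\|_q$ and $\|\cdot\|_{q'}$ by an arbitrary norm and its dual $\|\cdot\|_*$. Let Assumptions 1–3 hold with valid radii. Suppose that all nodes know a positive definite $\bar M\succeq M$, and put $w=\mathbb E\|\bar M^{1/2}\zeta\|_*$. Let $k\ge1$ be an integer with
$$5R_xR_y\,w\,k^{-3/2}\le\varepsilon.$$
Perform one run with $\Lambda=k\varepsilon$ and
$$\mu=\frac{\varepsilon\sqrt k}{20R_y},\qquad S=\mu^2\bar M^{-1},\qquad f(x)\propto\exp\Big(-\min_{x'\in\mathcal X}\frac{\|x-x'\|_{\bar M}^2}{2\mu^2}\Big).$$
This run reaches (13) within $150k$ iterations, and then $E(\bar y)\le5\varepsilon/2$.

*Proof:* We always have $\eta\|d\|_M^2\le400\eta\mu^2=\Lambda$, so no metric step occurs. The density $f$ is log-concave, so Lemma 3 applies. The proof of Lemma 6 then requires only (20) and the bound on $U_0-\beta_0$.

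For (20), take $X=x^\circ+S^{1/2}\zeta$. In the coordinates $\xi=\bar M^{1/2}x/\mu$, this is a unit Gaussian centered at a point of $K=\bar M^{1/2}\mathcal X/\mu$. The ratio of its density to $f$ is therefore bounded everywhere by the left side of (2). Thus $\mathrm{KL}(X\|f)\le R_xw/\mu\le4k$.

Next let $\varrho=\max_{x\in\mathcal X}\|x\|_{\bar M}$. Since $\mathcal X$ is symmetric, $R_xw\ge\varrho\sqrt{2/\pi}$. By (10), $U_0-\beta_0\le\varepsilon(u+u^2)$ with
$$u=\varrho R_y/\varepsilon\le\tfrac15\sqrt{\pi/2}\,k^{3/2}\le\tfrac12\exp(k).$$
The argument of Lemma 6 and (14) finish the proof. ■

*Remark 2:* For the $1$-norm, $w\le(2\ln(2p)\max_j\bar M_{jj})^{1/2}$. Letting $\bar M$ approach $M$ gives the constant of entropy smoothing [9], up to an absolute factor, with $k^{-3/2}$ in place of $k^{-1}$.

*Remark 3:* The theorems count proximal steps and averaging calls, and we have not optimized their constants. An iteration needs much more local arithmetic than an ADMM iteration, since the nodes store the responses, solve (12) and find a center in dimension $p+1$. Definition 1 leaves room for approximate centroids obtained by sampling [22], [25], but we do not analyze that implementation. The density in Theorem 2 is known in universal coding as the normalized maximum likelihood density [26].

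## IV. Examples

If $\sigma_j\le\sigma j^{-a}$ with $a>0$, then $j!\ge(j/e)^j$ gives
$$\gamma_k\le\sigma\sup_{j>0}2^{-k/j}(e/j)^a=\sigma\Big(\frac a{k\ln2}\Big)^a.\tag{22}$$

*Example 1 (many commodities):* Let $A_i=I$. Then $\gamma_k=2^{-k/p}$. With $q=1$, the cost error and the largest constraint violation are $\mathcal O(2^{-k/p}k^{-3/2})$. If only $s$ prices are nonzero, then $\|x^*\|_1\le\sqrt s\|x^*\|$. The cost bound then improves on the Euclidean $\mathcal O(1/k)$ bound once $k$ exceeds a constant multiple of $s$, however large $p$ is.

*Example 2 (cumulative energy balance):* Let $y_i$ be a power profile over $p$ slots, and measure the imbalance in accumulated energy. Then $A_i$ is $1/p$ times the lower triangular all-ones matrix, and
$$\sigma_j=\Big(2p\sin\frac{(2j-1)\pi}{4p+2}\Big)^{-1}\le\frac3{2j}.$$
With $q=2$, (21) and (22) give $E(\bar y)=\mathcal O(R_xR_y/k^2)$ uniformly in $p$ and $n$. Neither smoothness nor strong convexity is needed. Since $\sigma_1\ge2/\pi$, the earlier bounds in Remark 1 remain of order $1/k$.

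The last example is a worst case. It adapts the alternating chain of [12].

*Theorem 3:* Let $\sigma_1\ge\dots\ge\sigma_p>0$, let $T\ge1$, and suppose $J=4T+2\le p$. Take $n=2$, $A_1=A_2=\operatorname{diag}(\sigma_j)$, $b_i=0$ and $y^0=0$. Consider a deterministic method, possibly centralized, that accesses each $\phi_i$ at most $T$ times. In each access it submits a strongly convex quadratic $Q$, and receives the minimizer of $\phi_i+Q$ and the value of $\phi_i$ there. For all $R_x,R_y>0$ and $q\in[1,2]$, there are finite convex costs satisfying Assumption 3 and (6) for which its output $\hat y$ obeys
$$E(\hat y)\ge R_xR_y\,\sigma_J\,J^{-1/2-1/q}.$$

*Proof:* Put $m=J/2$, $\delta=R_y/\sqrt m$ and $\Gamma=R_x\sigma_JJ^{1/2-1/q}/\sqrt m$. For orthonormal vectors $\xi_1,\dots,\xi_m$ supported on the first $J$ coordinates, define
$$c_1(y)=|\delta-\xi_1^{\mathrm T}y|,\qquad c_j(y)=|(\xi_{j-1}-\xi_j)^{\mathrm T}y|\quad(2\le j\le m).$$
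Let $\phi_1=\Gamma\sum_{j\text{ odd}}c_j$ and $\phi_2=\Gamma\sum_{j\text{ even}}c_j$. Then $y_1^*=-y_2^*=\delta\sum_j\xi_j$ is a solution with $\Phi^*=0$ and $x^*=0$. Thus (6) holds.

We choose the vectors while the method runs. Suppose $\xi_1,\dots,\xi_t$ are fixed, initially with $t=0$, and $\phi_i$ is accessed. If $t\not\equiv i\pmod2$, fix one more vector and increase $t$. Then answer using only the terms of $\phi_i$ with index at most $t$. Each new vector is taken orthogonal to all earlier vectors and all earlier answers.

When the method stops, $t\le2T<m$. Choose the remaining vectors in the same way, and also orthogonal to $\hat y_1$. Each choice imposes at most $4T+1<J$ linear conditions, so it is possible.

A term omitted from an answer has index at least $t+2$ and involves only vectors chosen later. It is nonnegative and vanishes at that answer. Hence every answer is correct for the full cost.

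Let $\Delta$ consist of the first $J$ coordinates of $\hat y_1+\hat y_2$. The function $\phi_2$ is even, depends only on those coordinates, and is $\Gamma\sqrt m$-Lipschitz. Since $\xi_m^{\mathrm T}\hat y_1=0$, the triangle inequality gives
$$2\Phi(\hat y)\ge\Gamma\sum_{j=1}^mc_j(\hat y_1)-\Gamma\sqrt m\|\Delta\|\ge\Gamma\delta-\Gamma\sqrt m\|\Delta\|.$$
On the other hand,
$$2R_x\|r(\hat y)\|_{q'}\ge R_x\sigma_JJ^{1/2-1/q}\|\Delta\|=\Gamma\sqrt m\|\Delta\|.$$
Adding the two inequalities gives $E(\hat y)\ge\Gamma\delta/2$, which is the claim. ■

On these instances, the access model covers both (8) and the local ADMM step of [1]. For $\sigma_j=\sigma j^{-a}$ with $a\ge0$ and $600\le T\le(p-2)/4$, Theorems 1 and 3 determine the optimal worst-case error. It is $\sigma R_xR_yT^{-1/2-1/q-a}$, up to factors depending only on $a$.

## V. Conclusions

For convex resource allocation over digraphs, under the assumptions of [1] and with the same order of communication per iteration, the rate $\mathcal O(1/k)$ can be replaced by $\mathcal O(\gamma_kk^{-1/2-1/q})$ for any $q\in[1,2]$, at the price of heavier local computation. For flat and polynomially decaying spectra in large dimension, no deterministic proximal method has a better exponent.

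We have not proved a matching lower bound for arbitrary spectra. It also remains open whether the centers can be replaced by updates as cheap as those of ADMM.
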